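# The Memory and Time Cost of Anytime Competitiveness with a Policy Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the resources needed to solve an Anytime-Competitive Markov Decision Process (A-CMDP) nearly optimally. In an A-CMDP, the agent's cumulative cost may never exceed $1+\lambda$ times that of a policy prior, plus an allowance $b$ per round. The prior's states are not observed. Suppose that the states lie in dimension $d$, the possible models are known, and one round of feedback carries $B$ bits. For Lipschitz systems with a telescoping prior, we show that $\Theta((B/\delta)^{d/(d+1)})$ bits of memory are sufficient, and in the worst case necessary, to respect allowance $b$ while matching the best policy with allowance $b-\delta$. For smooth systems the exponent is $d/(d+2)$, and quadratic costs do not lower it further. Planning takes time exponential in the same quantity, which is optimal under the Exponential Time Hypothesis. The lower bounds hold even when the prior forgets its state in two rounds.

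## 1 Introduction

Operators of data centers, batteries and power networks often have a trusted controller, and accept a learned replacement only if it never performs much worse. Yang, Li, Li, Wierman and Ren [1] formalized this requirement as the A-CMDP. Their algorithm ACD enforces it by keeping each action in a ball around the prior's action. Their learner ACRL converges to the best ACD policy, and they bound the gap between that policy and the unconstrained optimum.

This gap has two parts. One is imposed by the constraint. The other arises because ACD checks only a sufficient condition for the constraint. An agent that knows the possible models could remove the second part by remembering its whole history and planning over all histories. However, Yang et al. already identify the growth of their augmented state with the horizon $H$ as an obstacle, and suggest aggregating it into features. We ask how close to the best competitive policy any such aggregation can come.

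The difficulty lies in the prior's virtual state. A telescoping prior soon forgets where it started, so one might expect a short window of history to suffice. But the constraint is set by the *cheapest* virtual trajectory consistent with the observations, and that trajectory can depend on the distant past.

**Contributions.** First, we give a policy that is exactly competitive, uses $O((B/\delta)^{d/(d+s)}+\log H)$ bits, and earns at least the optimal reward for allowance $b-\delta$. Here $s=1$ under the assumptions of [1], and $s=2$ for smooth systems. Second, we prove a matching lower bound for all randomized policies. As a result, the worst-case regret per round of the best $M$-bit policy, averaged over allowances, is $\Theta(BM^{-1-s/d})$. Third, we show that our planning time is optimal up to a constant in the exponent under the Exponential Time Hypothesis (ETH). Finally, we show that an expanding prior can force $\Omega(H)$ bits.

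| Setting | Memory in bits | Planning time |
|---|---|---|
| Fixed budget, observed cost [2] | $O(\log(H/\delta))$ | polynomial |
| Smooth, telescoping prior (**this work**) | $M=\Theta((B/\delta)^{d/(d+2)})$ | $2^{\Theta(M)}$ under ETH |
| Lipschitz, telescoping prior (**this work**) | $M=\Theta((B/\delta)^{d/(d+1)})$ | $2^{\Theta(M)}$ under ETH |
| Lipschitz, expanding prior (**this work**) | $\Omega(H)$ at constant $\delta$ | not studied |

*Table 1: Resources at tolerance $\delta$. The middle rows omit additive terms $B$ and $\log H$ in memory and polynomial factors in time. For planning, $B$ is the logarithm of the input size.*

## 2 Related Work

**Anytime constraints.** The safe sets of [1] and of later work on water infrastructure [3] come from sufficient conditions. The closest complexity result is due to McMahan and Zhu [2]. For a fixed budget on observed cumulative cost, they prove that exact planning is NP-hard, while a small additive violation permits polynomial time. We follow their approach of planning in an augmented MDP, and show that a virtual prior rules out such a scheme unless P = NP. Worst-case constraints under partial observation are also studied in [4, 5].

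**Worst-case filtering.** The minimum cost-to-come is a classical information state [6]. Dave, Venkatesh and Malikopoulos [7] approximate it in every round and add up the errors. Testing a function against quadratics is the basis of max-plus methods [8, 9], and Gaubert, McEneaney and Qu [10] show that these need order $\delta^{-d/2}$ basis functions. Our counting argument is a discrete form of Bronshtein's entropy bound for convex functions [11]. Rounding the filter in every round would give the exponent $d/s$ here, whereas the optimal exponent is below one in every dimension.

**Other borrowed ideas.** Buffering data before compressing it is common in streaming algorithms [12]. Hiding a clause index in an unobserved state goes back to Papadimitriou and Tsitsiklis [13]. Our construction has to preserve that index in a process that forgets its state.

## 3 Problem Formulation

### 3.1 Anytime-Competitive MDP with Bounded Memory

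The states form a set $\mathcal X\subseteq[0,1]^d$ with the Euclidean norm, and the action set is finite. A *model* $y=(f_y,c_y,r_y)$ consists of a transition function, a cost function and a reward function. Costs and rewards lie in $[0,1]$. The agent knows the finite set $\mathcal Y$ of models.

An episode starts at a fixed state $x_1$ and has $H\ge2$ rounds. The models $y_1,\dots,y_H$ are drawn independently from a distribution $g$. In round $h$ the agent plays $a_h$ and then observes
$$x_{h+1}=f_{y_h}(x_h,a_h),\qquad c_h=c_{y_h}(x_h,a_h),\qquad r_h=r_{y_h}(x_h,a_h).$$
Let $J_h=c_1+\dots+c_h$. Let $J_h^\dagger$ be the cumulative cost that a known prior $\pi^\dagger$, a map from states to actions, would incur from $x_1$ under the same models.

**Definition 3.1** (Anytime competitiveness [1]). A policy is *$(\lambda,b)$-competitive* if, for every sequence in $\mathcal Y^H$, with probability one $J_h\le(1+\lambda)J_h^\dagger+hb$ for all $h\le H$.

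**Definition 3.2** (Bounded memory). An *$M$-bit policy* keeps a string $z_h\in\{0,1\}^M$. It chooses $a_h$ from $(h,x_h,z_h)$, and $z_{h+1}$ from $(h,x_h,z_h,a_h,c_h,r_h,x_{h+1})$. Both choices may be randomized.

Fix $\lambda\ge0$. Let $\mathrm{OPT}(b)$ be the supremum of the expected total reward over all $(\lambda,b)$-competitive policies. Let $\mathrm{OPT}_M(b)$ be the supremum over those with $M$ bits.

The *feedback class* $O_h\subseteq\mathcal Y$ is the set of models that produce the observed $(x_{h+1},c_h,r_h)$ at $(x_h,a_h)$. We let $B\ge1$ be an integer such that at most $2^B$ different classes can occur.

For a model sequence $y_{1:t}$, let $\phi_{y_{1:t}}(x)$ be the prior's total cost over these $t$ rounds when it starts at $x$.

**Assumption 3.3.** For some $s\in\{1,2\}$ and $\Lambda\ge1$, the instance is *$(s,\Lambda)$-regular*: for every $\phi=\phi_{y_{1:t}}$ with $t\le H$ and every $x\in\mathcal X$, there is a vector $\xi$ with $\|\xi\|\le\Lambda$ and
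$$\phi(x')\le\phi(x)+\xi\cdot(x'-x)+\Lambda\|x'-x\|^s\qquad\text{for all }x'\in\mathcal X .$$

In [1], costs are $L_c$-Lipschitz and the prior is $L_{\pi^\dagger}$-Lipschitz. The prior is also *telescoping*: running it for $t$ rounds multiplies distances by at most $p(t)$. Put $P=\sum_{t=0}^{H-1}p(t)$. Summing cost differences gives Assumption 3.3 with $s=1$, $\xi=0$ and $\Lambda=\max\{1,L_c(1+L_{\pi^\dagger})P\}$. Table 1 treats $\Lambda$ as a constant, as it is when $p$ is summable.

Suppose further that $\mathcal X=[0,1]^d$ and that the prior's closed-loop maps and costs have first and second derivatives bounded by $L\ge1$. By the chain rule, the $t$-round map has second derivative at most $L\sum_{i=1}^tp(t-i)p(i-1)^2$. Hence $\|\nabla\phi\|\le LP$ and $\|\nabla^2\phi\|\le LP^2+L^2P^3$. The assumption then holds with $s=2$ and $\Lambda=2L^2P^3$.

For a tolerance $\delta\in(0,1]$, we write
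$$\kappa=(1+\lambda)\Lambda/\delta .$$
Constants $C_d$ depend only on $d$, and logarithms are in base two.

### 3.2 Motivating Examples

**Cooling with additive disturbances.** Suppose that $x_{h+1}=F(x_h,a_h)+w_h$, where $F$ and the cost function are known. Each observation reveals $w_h$. The agent can simulate the prior, so it needs only the virtual state and its remaining budget.

**Workload scheduling with uncertain rates.** In the scheduling model of [1], both the decay of the backlog and the service rate are random. The next backlog reveals only one combination of the two. The prior has a different backlog and action, so it depends on another combination, and many virtual trajectories remain possible. Our results concern this situation.

## 4 Methods

We first build a small monitor for the constraint and then optimize the reward subject to it. All proofs are in the appendix.

### 4.1 Monitor the Anytime Constraints

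Call a history *possible* for a policy if it has positive probability under some model sequence. Define
$$\underline J_h=\min\{\phi_{y_{1:h}}(x_1):y_1\in O_1,\dots,y_h\in O_h\}.$$

**Lemma 4.1.** A policy is $(\lambda,b)$-competitive if and only if $J_h\le(1+\lambda)\underline J_h+hb$ on every possible history.

A *profile* is a function $v:\mathcal X\to[0,\infty]$ that is finite on a nonempty finite set. It is *normalized* if $\min v=0$. A feedback class $O$ updates a profile by
$$(U_Ov)(x')=\min\{v(x)+c_y(x,\pi^\dagger(x)):x\in\mathcal X,\ y\in O,\ f_y(x,\pi^\dagger(x))=x'\}.$$
For a list $W=(O_1,\dots,O_t)$, put $U_W=U_{O_t}\cdots U_{O_1}$. Then
$$\min U_Wv=\min_{y_{1:t}\in O_1\times\dots\times O_t}\ \min_x\,\big[v(x)+\phi_{y_{1:t}}(x)\big].\tag{1}$$
In particular, $\underline J_h=\min U_{(O_1,\dots,O_h)}v^0$, where $v^0$ is zero at $x_1$ and infinite elsewhere.

Profiles need not be continuous. By (1), however, they are only ever tested against regular functions. For an integer $k\ge1$, put $\eta=\Lambda k^{-s}$ and $\bar\eta=(d+2)\eta$. Define the *signature* $\sigma(v)$ by
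$$\psi_v(q)=\min_x\big[v(x)+2\eta k^2\|x-q\|^2\big],\qquad \sigma(v)=\big(\lfloor\psi_v(q)/\eta\rfloor\big)_{q\in Q},\qquad Q=\tfrac1k\mathbb Z^d\cap[-1,2]^d .$$

**Proposition 4.2.** Normalized profiles have at most $2^{C_dk^d}$ signatures. Under Assumption 3.3, if $\sigma(v)=\sigma(v')$, then $|\min U_Wv-\min U_Wv'|\le\bar\eta$ for every list $W$ of length at most $H$.

Thus replacing a profile by another with the same signature causes an error of at most $\bar\eta$ over the entire future. We make this replacement once every $\ell$ rounds and store the feedback exactly in between. The signature takes about $k^d$ bits, the buffer takes $\ell B$ bits, and the error per round is about $\Lambda k^{-s}/\ell$. To balance these terms, set
$$k=\lceil(B\kappa)^{1/(d+s)}\rceil,\qquad \ell=\lceil4(d+2)\kappa k^{-s}\rceil .$$

Fix one normalized representative $\bar v_\sigma$ of each signature, with $v^0$ representing its own. Write $\lfloor\cdot\rfloor_\delta$ for rounding down to a multiple of $\delta/4$.

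> **Algorithm 1: Buffered Competitiveness Monitor**
>
> **Initialization:** signature $\sigma=\sigma(v^0)$, empty buffer $W$, counter $D=0$.
>
> **For** $h=1,\dots,H$:
> 1. Append $O_h$ to $W$, and add $\lfloor-c_h\rfloor_\delta$ to $D$.
> 2. Let $u=U_W\bar v_\sigma$. Output $E_h=D+(1+\lambda)\min u$.
> 3. If $W$ has length $\ell$, add $\lfloor(1+\lambda)(\min u-\bar\eta)\rfloor_\delta$ to $D$, set $\sigma=\sigma(u-\min u)$, and empty $W$.

**Proposition 4.3.** Under Assumption 3.3, the state $(\sigma,W,D)$ fits in $C_d\big((B\kappa)^{d/(d+s)}+\log H\big)$ bits. On every history,
$$(1+\lambda)\underline J_h-J_h-h\delta\ \le\ E_h\ \le\ (1+\lambda)\underline J_h-J_h .$$

### 4.2 Anytime-Competitive Planning

Round $h$ *passes* if $E_h+hb\ge0$. Augment the state $x$ with the monitor state $z$, and define safe actions backwards in time. An action is *safe* at $(h,x,z)$ if, for every model in $\mathcal Y$, the round passes and either $h=H$ or the next augmented state has a safe action. Our policy maximizes the expected reward by backward induction over safe actions.

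The safe sets do not depend on $g$. If $g$ is unknown, any RL algorithm restricted to these sets is competitive in every episode.

## 5 Performance Analysis

We bound the resources used by this policy and show that they cannot be reduced.

### 5.1 Regret due to Bounded Memory

**Theorem 5.1.** Suppose that Assumption 3.3 holds and $0<\delta\le\min\{b,1\}$. If $M\ge C_d\big((B\kappa)^{d/(d+s)}+\log H\big)$, then
$$\mathrm{OPT}_M(b)\ge\mathrm{OPT}(b-\delta).$$
For a finite instance given by rational tables and parameters of total length $n$, such a policy and its value can be computed in time $2^{C_d(\kappa\log n)^{d/(d+s)}}\mathrm{poly}(n,H)$.

The policy never violates its constraint, and the benchmark includes all randomized policies with unlimited memory. The next theorem matches the memory bound up to a constant factor and the additive terms $B$ and $\log H$.

**Theorem 5.2.** Let $d\ge1$, $s\in\{1,2\}$, $\lambda\ge0$ and $0<\delta\le b_0\le1/9$. Put $\kappa=(1+\lambda)/\delta$ and $\varepsilon_d=2^{-14}/(10d)$. Let $B,H,M$ be integers with
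$$B\ge20\log\kappa,\qquad H\ge\kappa^2,\qquad 0\le M\le\varepsilon_d(B\kappa)^{d/(d+s)}-B .$$
There is a finite $(s,1)$-regular instance with at most $2^B$ feedback classes such that
$$\mathrm{OPT}_M(b)\le\mathrm{OPT}(b-\delta)-\frac{\delta H}{9b_0}\qquad\text{for all }b\in[\delta,b_0].\tag{2}$$
It has one cost function, one reward function, scalar actions, and a distribution $g$ of full support. Its costs and transitions are $11\sqrt d$-Lipschitz in the state and in the action. Its prior is constant, with $p(0)=p(1)=1$ and $p(t)=0$ for $t\ge2$.

The instance therefore meets the assumptions of [1]. With $b=b_0=\delta$, every competitive $M$-bit policy loses $H/9$ against a policy that uses no allowance at all. The bound holds when $g$ is known. Hence a learner that deploys such policies has regret linear in the number of episodes, however it is trained.

Together, the two theorems determine the regret against the best policy with the *same* allowance. We average over allowances because $\mathrm{OPT}$ can jump.

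**Corollary 5.3.** Fix $d,s,\lambda$ and $b_0\in(0,1/9]$, and let $C_d$ be as in Theorem 5.1. Let $M$ be sufficiently large, $80\log M\le B\le M$ and $M^8\le H\le2^{M/(2C_d)}$. Over $(s,1)$-regular instances with at most $2^B$ feedback classes,
$$\sup\ \frac{2}{b_0}\int_{b_0/2}^{b_0}\frac{\mathrm{OPT}(b)-\mathrm{OPT}_M(b)}{H}\,db=\Theta\!\left(\frac{(1+\lambda)B}{b_0\,M^{1+s/d}}\right),$$
with constants depending only on $d$.

For a scalar state, the rate is $B/M^2$ for Lipschitz systems and $B/M^3$ for smooth ones.

### 5.2 Time Needed for Planning

By the sparsification lemma [14], ETH implies that for some $\varepsilon_0>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{\varepsilon_0m}\mathrm{poly}(m)$.

**Theorem 5.4.** Fix $d$ and $s$, and let $\lambda=0$. Given a finite $(s,1)$-regular instance and $\delta=1/\kappa$, consider distinguishing $\mathrm{OPT}(0)\ge2H/5$ from $\mathrm{OPT}(\delta)\le H/4$. This problem is NP-hard even with $\kappa$ and $H$ in unary. Under ETH, there is $\varepsilon>0$ such that it cannot be solved in time $2^{\varepsilon(\kappa\log n)^{d/(d+s)}}\mathrm{poly}(n,H)$.

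Theorem 5.1 with $b=\delta$ solves this problem, so its running time is optimal up to the constant in the exponent.

### 5.3 Role of the Assumptions

More smoothness does not improve the exponent $d/(d+2)$. Without control of $\sum_tp(t)$, the memory can grow linearly with the horizon.

**Proposition 5.5.**

(a) For $s=2$ and the parameters of Theorem 5.2, inequality (2) also holds on a $(2,1)$-regular instance with at most $2^B$ feedback classes in which every closed-loop map of the prior is constant and every closed-loop cost is a convex quadratic. Here the cost depends on the model.

(b) For every integer $T\ge1$, there is a scalar instance with $H=8T$, a constant prior and Lipschitz constants at most 16 on which some $(0,0)$-competitive policy earns at least $H/4$. For all $\lambda,b\ge0$, every $(\lambda,b)$-competitive $M$-bit policy earns at most $H(b+2^{M+2-T})$ on it.

## 6 Concluding Remarks

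The part of the reward gap that comes from a conservative safe set can be removed when the possible models are known. We have determined the price in memory and, under ETH, in time. The exponent depends only on the dimension and smoothness of the prior's closed loop.

**Future directions.** Unlike ACD, our method needs the model set itself, and we take that set to be finite. The hard instances are synthetic. They rely on the constraint holding for very unlikely sequences, and in them a switch to the prior is irreversible. The memory lower bound also requires $B\ge20\log\kappa$, so the exact rate for constant $B$ remains open.

## A Proofs in Section 4

### A.1 Proof of Lemma 4.1

The true models lie in their feedback classes, so $\underline J_h\le J_h^\dagger$. This proves sufficiency. Conversely, a possible history has the same positive probability under every sequence in $O_1\times\dots\times O_h$, because all these sequences answer its actions with the same observations. Apply Definition 3.1 to a sequence attaining $\underline J_h$. ∎

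### A.2 Proof of Proposition 4.2

*Counting.* Split $Q$ into $(3k+1)^{d-1}$ lines parallel to the first axis. Each coordinate of $x-q$ has absolute value at most 2. On each line, $\psi_v/\eta$ therefore takes values in $[0,8dk^2]$, and its first differences lie in $[-8k,8k]$. Its second differences are at most 4, since $\psi_v(q)/\eta-2k^2\|q\|^2$ is a minimum of affine functions.

After taking floors, the first differences $\Delta_1,\dots,\Delta_{3k}$ are integers in $[-8k,8k]$ with $\Delta_{i+1}-\Delta_i\le5$. So $(\Delta_i-5i)_i$ is a nonincreasing integer sequence in $[-23k,8k]$. There are at most $\binom{34k}{3k}\le2^{34k}$ such sequences. The number of signatures is thus at most
$$\big((8dk^2+1)2^{34k}\big)^{(3k+1)^{d-1}}\le2^{C_dk^d}.$$

*Accuracy.* Put $\mu=\eta k^2\ge\Lambda$ and fix $\phi=\phi_{y_{1:t}}$. Let $x$ minimize $v+\phi$, and take $\xi$ from Assumption 3.3. The point $x-\xi/(4\mu)$ lies in $[-1,2]^d$, so some $q\in Q$ is within $\sqrt d/(2k)$ of it. For any $x'\in\mathcal X$ and $z=x'-x$,
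$$\Lambda\|z\|^s=\eta(k\|z\|)^s\le\eta+\mu\|z\|^2,$$
$$\big(\xi-4\mu(x-q)\big)\cdot z\le2\mu\frac{\sqrt d}{k}\|z\|\le d\eta+\mu\|z\|^2 .$$
Substituting both into Assumption 3.3 gives
$$\phi(x')\le\phi(x)+2\mu\|x'-q\|^2-2\mu\|x-q\|^2+(d+1)\eta .$$
Add $v'(x')$ and minimize over $x'$. Since the signatures agree,
$$\psi_{v'}(q)\le\psi_v(q)+\eta\le v(x)+2\mu\|x-q\|^2+\eta .$$
Hence $\min(v'+\phi)\le\min(v+\phi)+\bar\eta$. Symmetry and (1) finish the proof. ∎

### A.3 Proof of Proposition 4.3

Fix $h$. Step 3 has replaced the profile $j^*=\lfloor(h-1)/\ell\rfloor$ times before $E_h$ is output. Let $u^j$ be the profile $u$ at the $j$th replacement, and let $v^j$ be the representative of $u^j-\min u^j$. For $0\le j\le j^*$, put $W^j=(O_{j\ell+1},\dots,O_h)$ and
$$A_j=\sum_{i=1}^j(\min u^i-\bar\eta)+\min U_{W^j}v^j .$$
Then $A_0=\underline J_h$ and $U_{W^{j-1}}v^{j-1}=U_{W^j}u^j$. By Proposition 4.2,
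$$A_j-A_{j-1}=-\bar\eta+\min U_{W^j}v^j-\min U_{W^j}(u^j-\min u^j)\in[-2\bar\eta,0].$$
The choice of $\ell$ now gives
$$0\le(1+\lambda)(\underline J_h-A_{j^*})\le2(1+\lambda)\bar\eta h/\ell\le h\delta/2 .$$
Without rounding, $E_h$ would equal $(1+\lambda)A_{j^*}-J_h$. There are at most $2h$ roundings, each downward by at most $\delta/4$. This proves both inequalities.

The signature takes $C_dk^d$ bits, with $k\le2(B\kappa)^{1/(d+s)}$. Between rounds the buffer takes at most $1+(\ell-1)B\le1+4(d+2)(B\kappa)^{d/(d+s)}$ bits. Since $0\le\min u\le\ell$, we have $|D|\le3(1+\lambda)H$, so $D$ has at most $24H\kappa+1$ values. Finally, $\log\kappa=O(\kappa^{d/(d+s)})$. ∎

## B Proofs in Section 5

### B.1 Proof of Theorem 5.1

By Lemma 4.1 and Proposition 4.3, a policy that always passes is $(\lambda,b)$-competitive, and every $(\lambda,b-\delta)$-competitive policy always passes. By backward induction, a policy always passes exactly when it plays only safe actions. The prior is $(\lambda,b-\delta)$-competitive, so the initial augmented state has a safe action.

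The augmented MDP restricted to safe actions has finitely many reachable states. It therefore has a deterministic Markov policy that is optimal among all policies using safe actions. This policy earns at least $\mathrm{OPT}(b-\delta)$, and its only memory is the monitor state.

An instance of length $n$ has at most $n$ feedback classes, so take $B=\lceil\log n\rceil$. Generate the augmented states round by round, using the first profile found with each signature as its representative. Every finite profile entry lies in $[0,H]$ and is an integer combination of input costs, so it has polynomial length. The time is polynomial in $n$, $H$, $|Q|$ and the number of monitor states. ∎

### B.2 The Hard Instances

Take a CNF formula with $m$ clauses, each with at most three literals. Split its variables into blocks $1,\dots,N-1$ of $w\ge1$ bits, where $N\ge2$. Each block is declared *random* or *controlled*. An assignment to a block *hits* a clause if it makes one of its literals true. Fix $\gamma\in[9\delta,1]$, put $\kappa=(1+\lambda)/\delta$ and $\nu=8N/\kappa$, and assume
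$$1296\,d\,N\,m^{s/d}\le\kappa.\tag{3}$$

**Models.** A model is a tuple
$$(i,j,\omega,\alpha)\in\{0,\dots,m\}\times\{1,\dots,m\}\times\{0,1\}^w\times\{0,1\}.$$
Under $g$, the event $\{i=0,\alpha=0\}$ has probability $1-1/(2N)$. The distribution is uniform on this event and uniform on its complement. In particular, $\omega$ is uniform.

**States and actions.** A *site* $(j,\varphi)$ consists of a clause index and a flag bit. A *working state* $[t,\omega,\alpha']$ consists of a phase $t\in\{0,\dots,N-1\}$, a $w$-bit word and an alarm bit. The initial state is $[0,0,0]$. The actions are $a^\dagger$, which the prior always plays, and the pairs $(\beta,\chi)\in\{0,1\}^w\times\{0,1\}$.

**Dynamics.** Under the model $(i,j,\omega,\alpha)$:

- At a site $(i',\varphi)$, every action costs $\nu\varphi$, earns nothing, and leads to $(j,\mathbf 1[i\ne i'])$. If $i\ne i'$, we say that the round *raises a flag*.
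- At a working state, $a^\dagger$ costs and earns nothing, and leads to $(j,0)$.
- At a working state of phase $t$, the action $(\beta,\chi)$ costs $\gamma\chi$, earns $\chi$, and leads to $[t+1\bmod N,\omega,\alpha']$. If $t\ge1$, block $t$ is assigned $\omega$ if it is random and $\beta$ if it is controlled.

In the last case, the alarm $\alpha'$ equals 1 exactly when one of the following holds:

- $\alpha=1$;
- $t\ge1$, $i\ne0$, and either $i\ne j$ or block $t$ hits clause $j$.

An *epoch* is a run of rounds with phases $0,\dots,N-1$, possibly cut short by the horizon or by the action $a^\dagger$. It is *satisfying* if the blocks assigned during it hit every clause.

**Lemma B.1.** The states and actions can be placed in $[0,1]^d$ and $\mathbb R$ so that the instance is $(s,1)$-regular and has the Lipschitz and telescoping properties in Theorem 5.2.

*Proof.* Let $\rho=1/(3\lceil(2m)^{1/d}\rceil)\ge m^{-1/d}/9$. By (3),
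$$\nu\le\rho^s/(2d).\tag{4}$$
Place the sites $(1,0),(1,1),(2,0),\dots$ along a snake path through the grid of spacing $\rho$ in $[0,1/3]^d$. Then $(j,0)$ and $(j,1)$ are at distance $\rho$.

Divide the segment $[2/3,1]$ of the first axis into $N$ equal slots. Assign them to the phases in the order $0,N-1,1,N-2,\dots$, so that cyclically consecutive phases are at most two slots apart. Space the working states of each phase evenly within the first $2^{-w}$ fraction of its slot. Put $a^\dagger$ at 0 and $(\beta,\chi)$ at $1+2\chi+2^{-w}\beta$, reading $\beta$ as an integer.

*The prior.* Under $a^\dagger$, all working states have the same cost and image. Any other two states are at least $\rho$ apart, and their images are at most $\rho$ apart. After two rounds the state is $(j_2,\mathbf 1[i_2\ne j_1])$, whatever the start. This gives the stated $p$. Each $\phi$ is constant on the working states and varies by at most $2\nu\le\rho^s$ overall, so regularity holds with $\xi=0$.

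*Lipschitz continuity in the state.* A site and a working state are at least $1/3$ apart, so the constant $3\sqrt d$ suffices for such pairs. For two sites, the constant 1 suffices. Under a fixed action $(\beta,\chi)$, all working states have equal costs, and those of equal phase have equal images. Working states of different phases are at least half a slot apart, and each moves by at most 2.5 slots. This gives the constant 11.

*Lipschitz continuity in the action.* At a site the action has no effect. At a working state, two actions other than $a^\dagger$ are at least $2^{-w}$ apart, and their images are at most $2^{-w}$ apart. Their costs differ only if they are at least 1 apart. Finally, $a^\dagger$ is at least 1 from every other action. ∎

**Lemma B.2.**

(i) Suppose that the agent can choose the controlled blocks so that every completed epoch is satisfying. If $0\le b\le\gamma-8\delta$, then $\mathrm{OPT}(b)\ge H(b+4\delta)/\gamma-2N$.

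(ii) Suppose that under a $(\lambda,b)$-competitive policy each epoch is satisfying with probability at most $1/24$. Then the policy earns at most $H(b+\delta)/\gamma+N$ in expectation.

*Proof.* (i) Consider a completed satisfying epoch without alarms, and any model sequence consistent with the history. We claim that the prior raises a flag in one of the phases $1,\dots,N-1$. Suppose not. In each of these phases, $i$ then equals the prior's current clause index, so $i\ne0$. Since there is no alarm, $j=i$ and the block does not hit clause $j$. The prior thus stays at one clause that is never hit, a contradiction.

A flag costs $\nu$ in the following round. Let $S_h$ count the alarm-free epochs completed before round $h$. For an agent whose completed epochs are all satisfying, $\underline J_h\ge\nu S_h$. Define the nondecreasing budget
$$G_h=hb+(1+\lambda)\nu S_h=hb+8N\delta S_h,\qquad G_0=0 .$$
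Let this agent never play $a^\dagger$, and let it choose $\chi=1$ exactly when $J_{h-1}+\gamma\le G_h$. Then $J_h\le G_h$ always, so it is competitive by Lemma 4.1.

Let $h_0$ be the last round with $\chi=0$, or 0 if there is none. Then $J_{h_0}\ge G_{h_0}-\gamma$, and
$$G_H-G_{h_0}\le(H-h_0)(b+8\delta)+8N\delta\le J_H-J_{h_0}+8N\delta .$$
Hence $J_H\ge G_H-\gamma-8N\delta$. No alarm occurs when $i=\alpha=0$, so each epoch is alarm-free with probability at least $1/2$. Thus $\mathbb E S_H\ge(H-N)/(2N)$, and
$$\mathbb EJ_H\ge H(b+4\delta)-\gamma-12N\delta\ge H(b+4\delta)-2N\gamma .$$
The total reward is $J_H/\gamma$.

(ii) Fix a possible history, and let $\tau\le H$ be the number of rounds before the agent first plays $a^\dagger$. The total reward is $J_\tau/\gamma$. We construct a cheap model sequence consistent with these $\tau$ rounds.

In each epoch choose a clause $j$, taking one that is not hit if the epoch is not satisfying. In each round use the model $(i,j,\omega,\alpha')$, where $\omega$ and $\alpha'$ are the observed word and alarm. Choose $i$ as follows:

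- In phase 0, let $i$ be the prior's current clause index. In round 1, where it has none, let $i=j$.
- In a later phase, let $i=0$ if the block hits clause $j$, and $i=j$ otherwise.

The second alarm condition never holds, so these models reproduce the observations. They raise a flag only when clause $j$ is hit. This happens at most three times in a satisfying epoch and never in another epoch.

If $Z$ epochs are satisfying, then $\underline J_\tau\le3\nu Z$. Lemma 4.1 gives $J_\tau\le Hb+24N\delta Z$. Since $\mathbb EZ\le(H/N+1)/24$, we obtain $\mathbb EJ_\tau\le H(b+\delta)+N\delta$. ∎

The *copying formula* has $T$ random blocks followed by $T$ controlled blocks. Their concatenations are $X,\hat X\in\{0,1\}^{Tw}$. Its $m=2Tw$ clauses are $X_l\vee\neg\hat X_l$ and $\neg X_l\vee\hat X_l$ for $l\le Tw$. An epoch is satisfying exactly when all $2T$ blocks are assigned and $\hat X=X$. The agent observes $X$ through its states, so the hypothesis of Lemma B.2(i) holds.

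**Lemma B.3.** For the copying formula and any $M$-bit policy, each epoch is satisfying with probability at most $2^{M+w+1-Tw}$.

*Proof.* The rounds of each epoch are fixed in advance, so the words $\omega$ drawn in phases $1,\dots,T$ form a uniform string $X$. Let $R$ be the agent's state and memory in the next round. The epoch can be satisfying only if that state is a working state, which leaves at most $2^{M+w+1}$ values of $R$. Given $R$, later actions are independent of $X$. Summing over these values $\varrho$, the probability is at most
$$\sum_\varrho\sum_x\Pr(X=x,R=\varrho)\Pr(\hat X=x\mid R=\varrho)\le2^{M+w+1}\,2^{-Tw}.\qquad∎$$

### B.3 Proof of Theorem 5.2

Use the copying formula with
$$w=\lfloor B/5\rfloor,\quad T=\Big\lfloor\frac{10\varepsilon_d(w\kappa)^{d/(d+s)}}{w}\Big\rfloor,\quad N=2T+1,\quad m=2Tw,\quad\gamma=9b_0 .$$
Since $\kappa\ge9$, we have $w\ge12$ and $w\ge B/10\ge2\log\kappa$. Therefore
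$$Tw\ge\varepsilon_d(B\kappa)^{d/(d+s)}-w\ge M+B-w\ge M+w+6 .$$
In particular $T\ge1$. Condition (3) holds because
$$Nm^{s/d}\le12(Tw)^{1+s/d}/w\le120\,\varepsilon_d\kappa\le\kappa/(1296d).$$
Lemma B.1 supplies the stated geometric properties.

We next count feedback classes. We have $N,m\le w\kappa\le2^w$, and so $|\mathcal X|\le2^{2w+2}$. At a site, or under $a^\dagger$, the class is determined by the state and $(i,j)$. Otherwise it is determined by $(t,\beta,\omega,\alpha')$. There are thus at most $2^{4w+3}+2^{3w+1}\le2^B$ classes.

By Lemma B.3, an $M$-bit policy makes each epoch satisfying with probability at most $1/32$. Apply Lemma B.2(i) with allowance $b-\delta$ and Lemma B.2(ii) with allowance $b$:
$$\mathrm{OPT}(b-\delta)-\mathrm{OPT}_M(b)\ge2H\delta/\gamma-3N.\tag{5}$$
Finally, $H\delta/\gamma\ge\kappa^2\delta\ge\kappa$, while $3N\le\kappa/432$ by (3). This proves (2). ∎

### B.4 Proof of Corollary 5.3

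For the upper bound, take $\kappa=(M/(2C_d))^{1+s/d}/B$ and $\delta=(1+\lambda)/\kappa$. Since $B\le M$, we have $\delta\le b_0/2$ for large $M$. Theorem 5.1 bounds the integrand by $(\mathrm{OPT}(b)-\mathrm{OPT}(b-\delta))/H$. As $0\le\mathrm{OPT}\le H$, the integral of this difference is at most $\delta$.

For the lower bound, take $\kappa=(2M/\varepsilon_d)^{1+s/d}/B$ and $\delta=(1+\lambda)/\kappa$. For large $M$ we have $\delta\le b_0/2$ and $\kappa\le M^4$, so Theorem 5.2 applies. Since $\mathrm{OPT}$ is nondecreasing, the integrand is at least $\delta/(9b_0)$ throughout. ∎

### B.5 Proof of Theorem 5.4

A 3-CNF formula with $m$ clauses has at most $3m$ variables. Make all blocks controlled, padding with unused variables, and set
$$w=\lceil\log(2m)\rceil,\quad N=1+\lceil3m/w\rceil,\quad\kappa=1296\,dN\lceil m^{1/d}\rceil^s,\quad\gamma=9\delta,\quad H=45N .$$
Condition (3) holds. The instance can be built in polynomial time, and $n$, $\kappa$ and $H$ are polynomial in $m$.

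If the formula is satisfiable, Lemma B.2(i) gives $\mathrm{OPT}(0)\ge4H/9-2N=2H/5$. Otherwise no epoch is satisfying, and Lemma B.2(ii) gives $\mathrm{OPT}(\delta)\le2H/9+N<H/4$. This proves NP-hardness.

Moreover, $\kappa=O(m^{1+s/d}/w)$ and $\log n=O(w)$. Hence $(\kappa\log n)^{d/(d+s)}=O(m)$, and an algorithm with sufficiently small $\varepsilon$ would contradict ETH. ∎

### B.6 Proof of Proposition 5.5

(a) Modify the instance of Section B.3 at the sites, and at the working states under $a^\dagger$. The next state is now always $(j,0)$. The cost at $x$ is $\nu$ if $i=0$. Otherwise it is $\nu\rho^{-2}\|x-x^{(i)}\|^2$, where $x^{(i)}$ is the position of $(i,0)$.

By (4), $\nu\rho^{-2}\le1/(2d)$, so these costs and their gradients have size at most 1. Each $\phi$ is one such cost plus a constant. The instance is therefore $(2,1)$-regular, and the bound on feedback classes is unchanged.

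A round that raised a flag now costs at least $\nu$ immediately, so Lemma B.2(i) still holds. In the sequence built for Lemma B.2(ii), rounds with $i=0$ cost $\nu$, round 1 costs at most 1, and all other rounds cost nothing. The bound in (ii) thus grows by at most $(1+\lambda)/\gamma\le\kappa/9$. Since $3N+\kappa/9\le\kappa\le H\delta/\gamma$, the argument following (5) still gives (2).

(b) Use the copying formula with $w=1$ and $m=2T$. Pad it with unused blocks so that $N=H=8T$, and set $\gamma=1$. Keep the models, actions and working states, and change the sites as follows:

- The site $(j,\varphi)$ lies at $2^{\varphi-2j-2}$.
- The site $(i',0)$ moves to $(i',\mathbf 1[i\ne i'])$, and $(i',1)$ moves to $(\max\{i'-1,1\},1)$.
- The site $(1,1)$ costs 1, and all other sites cost 0.

Two sites $x>x'$ satisfy $x-x'\ge x/2$, and both images lie in $[0,4x]$. The transitions are therefore 8-Lipschitz on the sites. The cost is 16-Lipschitz there. The remaining Lipschitz estimates of Lemma B.1 are unchanged.

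Consider an agent that copies $X$. If no alarm occurs in phases $1,\dots,2T$, it plays $\chi=1$ in rounds $4T+1,\dots,8T$. In all other cases it plays $\chi=0$. It earns at least $H/4$ in expectation.

To see that it is competitive, suppose there is no alarm in these phases. Under any consistent model sequence, the prior is at some site $(i',0)$ in round 2. Clause $i'$ is hit in some phase $t\le2T$, and the absence of an alarm forces $i\ne i'$ in that phase. The prior is thus flagged by round $2T+2$, and stays at $(1,1)$ from round $4T+1$ on. Hence $J_h\le J_h^\dagger$ for all $h$.

Now take a $(\lambda,b)$-competitive $M$-bit policy. If its single epoch is not satisfying, choose a clause $j$ that is not hit. The models $(j,j,\omega,\alpha')$ reproduce its observations until it first plays $a^\dagger$, and they give the prior zero cost. By Lemma 4.1, the reward is then at most $Hb$. By Lemma B.3, the epoch is satisfying with probability at most $2^{M+2-T}$, and the reward never exceeds $H$. ∎
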